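# A short proof of convergence for a generalized viscosity implicit rule in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinto showed that a generalized viscosity implicit rule, for two nonexpansive maps with a common fixed point and parameters satisfying Wittmann-type conditions, is Cauchy with a uniform rate of metastability in CAT(0) spaces and converges in Hadamard spaces. We give a short proof of both results under the same hypotheses. After freezing the anchor, we compare the iterates with a much later iterate that is almost as close to the anchor as they are. No approximate projections, Browder path or weak compactness are needed. Our rate depends on the same data as Pinto's but has a different formula: one function iterated an explicit number of times.

**Keywords:** Viscosity implicit rules · Halpern iteration · CAT(0) spaces · Rates of metastability.

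## 1 Introduction

The implicit midpoint rule advances the solution of a differential equation by evaluating the vector field halfway between the current point and the next. Alghamdi et al. [1] turned it into a weakly convergent method for finding a fixed point of a nonexpansive map $T$ on a Hilbert space. Xu, Alghamdi and Shahzad [21] obtained strong convergence by adding Moudafi's viscosity term [14], given by a strict contraction $\phi$. Ke and Ma [9] then allowed other weights in place of the midpoint:

$$x_{n+1}=\alpha_n\phi(x_n)+(1-\alpha_n)T\big(\beta_nx_n+(1-\beta_n)x_{n+1}\big).\tag{VIR}$$

Pinto [15] introduced a second nonexpansive map $U$ and passed to CAT(0) spaces, where the rule reads

$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)T\big(\beta_nU(x_n)\oplus(1-\beta_n)x_{n+1}\big).\tag{GIR}$$

Suppose that $T$ and $U$ have a common fixed point and that the parameters satisfy conditions (Q1)–(Q5) of Section 3. The main theorem of [15] gives a uniform rate of metastability for $(x_n)$, that is, a function $\mu$ such that

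$$\forall k\in\mathbb N\ \forall f:\mathbb N\to\mathbb N\ \exists N\le\mu(k,f)\ \forall i,j\in[N;f(N)]\ \Big(d(x_i,x_j)\le\frac1{k+1}\Big),\tag{$\star$}$$

where $[m;n]:=[m,n]\cap\mathbb N$. On a closed convex subset of a Hadamard space, it follows that $(x_n)$ converges to the common fixed point selected by a variational inequality.

Proofs of such results usually construct a test point and then estimate its distance to the iterates. For Halpern's iteration, Wittmann [19] uses the projection of the anchor onto the fixed point set, together with weak compactness. The finitary arguments of [10, 8, 6] work with approximate projections. The proof in [15] iterates these to approximate a fixed point of the projection composed with $\phi$. Another approach takes the test point from Browder's path, as in [16, 11, 13] and recently [7].

We observe that, for a constant anchor $u$, *the iteration supplies its own test points*. The usual estimate asks only two things of a test point: it must be almost fixed, and it must be at most slightly farther from $u$ than the iterates being estimated. A sufficiently late iterate has the first property by asymptotic regularity. The pigeonhole principle finds one that also has the second. This choice replaces the whole projection argument of [15], and the remaining estimates are three applications of one scalar inequality. To our knowledge the choice is new for Halpern-type iterations. A linear ancestor is Birkhoff's use of averages of nearly minimal norm in the mean ergodic theorem [3].

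The other ingredients are adapted from earlier work. Comparing a viscosity iteration with one having a constant anchor is Suzuki's idea [17], made finitary by Kohlenbach and Pinto [12]. The asymptotic regularity argument follows [19, 15], and the recursion for squared distances is of the kind used by Saejung [16]. All the estimates are proved here; the proofs follow the references.

## 2 Preliminaries

### 2.1 The geodesic setting

Let $(X,d)$ be a CAT(0) space. We write $\lambda x\oplus(1-\lambda)y$ for the point of the geodesic from $x$ to $y$ at distance $(1-\lambda)d(x,y)$ from $x$. For all points and all $\lambda,\lambda'\in[0,1]$,

$$d\big(\lambda x\oplus(1-\lambda)y,\ \lambda'x\oplus(1-\lambda')y\big)=|\lambda-\lambda'|\,d(x,y),\tag{1}$$

$$d\big(\lambda x\oplus(1-\lambda)y,\ \lambda x'\oplus(1-\lambda)y'\big)\le\lambda d(x,x')+(1-\lambda)d(y,y'),\tag{2}$$

$$d^2\big(\lambda x\oplus(1-\lambda)y,\ w\big)\le\lambda d^2(x,w)+(1-\lambda)d^2(y,w)-\lambda(1-\lambda)d^2(x,y).\tag{CN$^+$}$$

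See [4, Proposition II.2.2] and [5, Lemma 2.5]. A Hadamard space is a complete CAT(0) space, and the completion of a CAT(0) space is a Hadamard space [4, Corollary II.3.11].

The quasilinearization notation of [2] is needed only to state the variational inequality, through the identity

$$2\langle\overrightarrow{uz},\overrightarrow{yz}\rangle=d^2(u,z)+d^2(z,y)-d^2(u,y).\tag{3}$$

### 2.2 A technical lemma

Let $(\alpha_n),(\beta_n)\subseteq(0,1)$. Suppose that $\beta_n\ge1/\beta>0$ for all $n$, and that $\sigma_2:\mathbb N\to\mathbb N$ satisfies $\sum_{i=0}^{\sigma_2(L)}\alpha_i\ge L$ for all $L$. For $N\in\mathbb N$ and integers $j\ge1$, put

$$\tau(N,j):=\sigma_2(N+j)+1.$$

Since $\alpha_i<1$, we have $\tau(N,j)>N$, and $\sum_{i=N}^{n-1}\alpha_i\ge j$ whenever $n\ge\tau(N,j)$. The following is an implicit, finite form of Xu's lemma [20].

**Lemma 1.** *Let $n\ge\tau(N,j)$, $A\ge0$ and $s_N,\dots,s_n\in[0,1]$. Suppose that, for $N\le i<n$, we have $e_i\ge0$ and*

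$$s_{i+1}\le\alpha_iA+(1-\alpha_i)\big(\beta_is_i+(1-\beta_i)s_{i+1}\big)+e_i.$$

*Then $s_n\le A+\frac1j+\beta\sum_{i=N}^{n-1}e_i$.*

## 3 The finitary perspective

Throughout this section, $C$ is a nonempty convex subset of a CAT(0) space $X$. The maps $T,U:C\to C$ are nonexpansive, with $\mathrm F:=\mathrm{Fix}(T)\cap\mathrm{Fix}(U)\ne\emptyset$. The map $\phi:C\to C$ is $q$-Lipschitz, where $q=1-\frac1{r+1}$ and $r\in\mathbb N$.

The parameters $(\alpha_n),(\beta_n)\subseteq(0,1)$ come with functions $\sigma_1,\dots,\sigma_4:\mathbb N\to\mathbb N$ and an integer $\beta\ge2$ such that, for all $k\in\mathbb N$:

- (Q1) $\alpha_n\le\frac1{k+1}$ for $n\ge\sigma_1(k)$;
- (Q2) $\sum_{i=0}^{\sigma_2(k)}\alpha_i\ge k$;
- (Q3) $\sum_{i>\sigma_3(k)}|\alpha_{i+1}-\alpha_i|\le\frac1{k+1}$;
- (Q4) $\sum_{i>\sigma_4(k)}|\beta_{i+1}-\beta_i|\le\frac1{k+1}$;
- (Q5) $\frac1\beta\le\beta_k\le1-\frac1\beta$.

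Let $(x_n)\subseteq C$ satisfy (GIR). If $C$ is complete, Banach's principle gives exactly one such sequence for each $x_0\in C$. Fix $p\in\mathrm F$ and a positive integer

$$b\ge\max\{d(x_0,p),\ (r+1)\,d(\phi(p),p)\}.$$

**Lemma 2.** *Let $B$ be the closure of $C\cap\overline B_b(p)$ in the completion of $X$. Then $B$ is a Hadamard space of diameter at most $2b$ that contains $(x_n)$. The maps $T,U,\phi$ induce self-maps of $B$ with the same Lipschitz constants.*

**Normalization.** We work in $B$ and divide its metric by $2b$, so that *all distances are at most $1$*. The statements of Theorems 1 and 2 refer to the original metric.

For $w\in B$, put $\delta(w):=\max\{d(w,Tw),d(w,Uw)\}$. The normalization gives, for $x,w,w'\in B$ and $S\in\{T,U\}$,

$$|d^2(x,w)-d^2(x,w')|\le2d(w,w'),\qquad d^2(Sx,w)\le d^2(x,w)+2\delta(w).\tag{4}$$

The second inequality follows from the first by taking $w'=Sw$.

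Given $u\in B$, the *orbit with anchor $u$* is the sequence $(v_n)\subseteq B$ defined by $v_0=x_0$ and

$$v_{n+1}=\alpha_nu\oplus(1-\alpha_n)Ty_n,\qquad y_n=\beta_nUv_n\oplus(1-\beta_n)v_{n+1}.$$

By (2), each step asks for the fixed point of a $(1-\alpha_n)(1-\beta_n)$-contraction of $B$. The orbit therefore exists and is unique.

### 3.1 Asymptotic regularity

We need asymptotic regularity only for constant anchors. For an integer $l\ge1$, put

$$\rho(l):=\max\Big\{\sigma_1(j),\ \tau\big(\max\{\sigma_3(j),\sigma_4(j)\}+2,\ j\big)\Big\},\qquad\text{where }j=48\beta^3l^2.$$

**Proposition 1.** *For every anchor $u\in B$ and all $n\ge\rho(l)$, we have $\delta(v_n)\le1/l$.*

### 3.2 Metastability

The first estimate says which points can serve as test points. The second bounds the cost of freezing the anchor. In both, $(v_n)$ is the orbit with anchor $u\in B$, $A\ge0$ and $n\ge\tau(N,j)$.

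**Lemma 3.** *If $w\in B$ satisfies $d^2(u,w)\le d^2(u,v_i)+A$ for all $i\in[N;n]$, then*

$$d^2(v_n,w)\le A+\frac1j+4\beta n\,\delta(w).$$

**Lemma 4.** *If $d(\phi(x_i),u)\le A$ for all $i\in[N;n]$, then $d(x_n,v_n)\le A+\frac1j$.*

Given an integer $K\ge1$ and $f:\mathbb N\to\mathbb N$, define

$$g(n):=\max\big\{f(n),\ \tau(n,K),\ \rho(4\beta K(n+1))\big\},\qquad t_i:=g^{(i)}(0),\tag{5}$$

where $g^{(i)}$ is the $i$-th iterate of $g$. The sequence $(t_i)$ is strictly increasing, because $\tau(n,K)>n$. We call $[t_a;t_{a+L}]$ a *window of length $L$*. A window *has radius $R$* if some $c\in B$ satisfies $d(x_n,c)\le R$ for all $n$ in the window.

**Proposition 2.** *For $L\ge1$, every window of length $3KL$ and radius $R$ contains a window of length $L$ and radius $qR+3/\sqrt K$.*

Repeated application gives the main theorem.

**Theorem 1.** *Under the assumptions at the start of this section, $(x_n)$ is a Cauchy sequence and satisfies $(\star)$ with*

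$$\mu(k,f):=g^{\left((3K)^M\right)}(0).$$

*Here $g$ is given by (5), and*

$$E:=8b(k+1),\qquad K:=9(r+1)^2E^2,\qquad M:=\lceil(r+1)\ln E\rceil.$$

*In particular, apart from $k$ and $f$, the rate depends only on $b,r,\beta,\sigma_1,\dots,\sigma_4$.*

## 4 The infinitary perspective

Lemmas 3 and 4 also identify the limit. We write $P_{\mathrm F}(u)$ for the point of $\mathrm F$ nearest to $u$. Its existence and uniqueness come out of the proof.

**Theorem 2.** *Let $C$ be a nonempty closed convex subset of a Hadamard space. Let $\phi:C\to C$ be a strict contraction, and let $T,U:C\to C$ be nonexpansive with $\mathrm F\neq\emptyset$. Suppose that $(\alpha_n),(\beta_n)\subseteq(0,1)$ satisfy*

$$\lim\alpha_n=0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty,$$

$$\sum|\beta_{n+1}-\beta_n|<\infty,\qquad0<\inf\beta_n\le\sup\beta_n<1.$$

*Then, for every $x_0\in C$, the sequence generated by (GIR) converges to the unique $z\in\mathrm F$ such that*

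$$\forall y\in\mathrm F\ \Big(\langle\overrightarrow{\phi(z)z},\overrightarrow{yz}\rangle\le0\Big).\tag{VI}$$

*This point is also the unique solution of $P_{\mathrm F}\phi(z)=z$.*

## 5 On the use of late iterates

If no rate is wanted, the following argument for the Cauchy property replaces Proposition 2 and the proof of Theorem 1.

Fix an anchor $u\in B$, let $\ell:=\liminf d^2(u,v_n)$, and let $j\ge1$. Choose $N$ such that $d^2(u,v_i)\ge\ell-\frac1{2j}$ for all $i\ge N$. Given $n,n'\ge\tau(N,j)$, Proposition 1 and the definition of $\ell$ provide an index $m$ with

$$d^2(u,v_m)\le\ell+\frac1{2j},\qquad4\beta\max\{n,n'\}\,\delta(v_m)\le\frac1j.$$

By Lemma 3 with $w=v_m$ and $A=1/j$, both $v_n$ and $v_{n'}$ lie within $\sqrt{3/j}$ of $v_m$. Hence every orbit with a constant anchor is Cauchy, and so converges in $B$.

Now suppose that $\limsup d(x_n,c)\le R$ for some $c\in B$. Let $c'$ be the limit of the orbit with anchor $\phi(c)$. Lemma 4 gives $\limsup d(x_n,c')\le qR$. Starting from $R=1$ and repeating, we find tails of $(x_n)$ in arbitrarily small balls. Thus $(x_n)$ is Cauchy.

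The test point $v_m$ is chosen after $n$ and $n'$. This is why the error $4\beta n\,\delta(w)$ in Lemma 3, although it grows with $n$, does no harm.

## 6 Final remarks

Theorems 1 and 2 recover the two theorems of [15], with the same hypotheses and the same uniformity. The formula for $\mu$ is different, and we do not claim that it is numerically smaller than the one in [15]. For fixed $r$, the number of iterations of $g$ is quasi-polynomial in $b(k+1)$. If $\phi$ is constant, we may take $r=0$. One application of Proposition 2 then suffices, so $g$ is iterated only $3K=1728\,b^2(k+1)^2$ times.

The rates of asymptotic regularity for $(x_n)$ itself, given in [15, Proposition 3], are not needed here and are not reproved.

## References

1. M. Alghamdi, M. Alghamdi, N. Shahzad, H.-K. Xu. The implicit midpoint rule for nonexpansive mappings. Fixed Point Theory Appl. **2014**:96 (2014)
2. I.D. Berg, I.G. Nikolaev. Quasilinearization and curvature of Aleksandrov spaces. Geom. Dedicata **133**:195–218 (2008)
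3. G. Birkhoff. The mean ergodic theorem. Duke Math. J. **5**:19–20 (1939)
4. M.R. Bridson, A. Haefliger. Metric Spaces of Non-Positive Curvature. Springer (1999)
5. S. Dhompongsa, B. Panyanak. On Δ-convergence theorems in CAT(0) spaces. Comput. Math. Appl. **56**:2572–2579 (2008)
6. B. Dinis, P. Pinto. Strong convergence for the alternating Halpern-Mann iteration in CAT(0) spaces. SIAM J. Optim. **33**:785–815 (2023)
7. N. Dumitru, L. Leuştean. Rates of metastability for a generalization of the Halpern iteration. arXiv:2611.27798 (2026)
8. F. Ferreira, L. Leuştean, P. Pinto. On the removal of weak compactness arguments in proof mining. Adv. Math. **354**:106728 (2019)
9. Y. Ke, C. Ma. The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**:190 (2015)
10. U. Kohlenbach. On quantitative versions of theorems due to F.E. Browder and R. Wittmann. Adv. Math. **226**:2764–2795 (2011)
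11. U. Kohlenbach, L. Leuştean. Effective metastability of Halpern iterates in CAT(0) spaces. Adv. Math. **231**:2526–2556 (2012)
12. U. Kohlenbach, P. Pinto. Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981 (2021)
13. D. Körnlein. Quantitative results for Halpern iterations of nonexpansive mappings. arXiv:1310.6874 (2013)
14. A. Moudafi. Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**:46–55 (2000)
15. P. Pinto. A finitistic approach to a generalized viscosity implicit rule in Hadamard spaces. Manuscript, TU Darmstadt
16. S. Saejung. Halpern's iteration in CAT(0) spaces. Fixed Point Theory Appl. **2010**:471781 (2010)
17. T. Suzuki. Moudafi's viscosity approximations with Meir–Keeler contractions. J. Math. Anal. Appl. **325**:342–352 (2007)
18. T. Tao. Soft analysis, hard analysis, and the finite convergence principle. In Structure and Randomness. Amer. Math. Soc. (2008)
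19. R. Wittmann. Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**:486–491 (1992)
20. H.-K. Xu. Iterative algorithms for nonlinear operators. J. London Math. Soc. **66**:240–256 (2002)
21. H.-K. Xu, M. Alghamdi, N. Shahzad. The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**:41 (2015)

## Proof of Lemma 1

Put $\gamma_i:=\alpha_i+(1-\alpha_i)\beta_i$, so that $\max\{\alpha_i,1/\beta\}\le\gamma_i\le1$. The hypothesis rearranges to

$$\gamma_i(s_{i+1}-A)\le(\gamma_i-\alpha_i)(s_i-A)+e_i.$$

Hence $a_i:=\max\{s_i-A,0\}$ satisfies $a_{i+1}\le(1-\alpha_i)a_i+\beta e_i$. Since $a_N\le1$ and $\prod_{i=N}^{n-1}(1-\alpha_i)\le\exp(-j)\le1/j$, the claim follows by iteration. $\square$

## Proof of Lemma 2

The set $D:=C\cap\overline B_b(p)$ is convex by (2) and invariant under $T$ and $U$. It is also invariant under $\phi$, since $d(\phi(x),p)\le qb+\frac b{r+1}=b$ for $x\in D$. By (2) its closure $B$ is convex, and the three maps extend to $B$ by continuity.

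We have $x_0\in D$. If $x_n\in D$, then

$$G(x):=\alpha_n\phi(x_n)\oplus(1-\alpha_n)T\big(\beta_nUx_n\oplus(1-\beta_n)x\big)$$

is a strict contraction of $C$ that preserves $D$ and fixes $x_{n+1}$. So $x_{n+1}=\lim_iG^{(i)}(p)$ lies in $\overline B_b(p)$, and hence in $D$. $\square$

## Proof of Proposition 1

Put $s_i:=d(v_i,v_{i-1})$ for $i\ge1$. By (1) and (2),

$$\begin{aligned}
s_{i+1}&\le(1-\alpha_i)\,d(y_i,y_{i-1})+|\alpha_i-\alpha_{i-1}|,\\
d(y_i,y_{i-1})&\le\beta_is_i+(1-\beta_i)s_{i+1}+|\beta_i-\beta_{i-1}|.
\end{aligned}$$

Let $j=48\beta^3l^2$, $\varepsilon:=3\beta/j=(4\beta l)^{-2}$ and $n\ge\rho(l)$. Apply Lemma 1 with $A=0$, $N=\max\{\sigma_3(j),\sigma_4(j)\}+2$ and $e_i=|\alpha_i-\alpha_{i-1}|+|\beta_i-\beta_{i-1}|$. Together with (Q1), (Q3) and (Q4), it gives

$$d(v_{n+1},v_n)\le\frac{1+2\beta}j\le\varepsilon,\qquad d(v_{n+1},Ty_n)\le\alpha_n\le\varepsilon.$$

As $p\in\mathrm F$, these bounds and (4) yield

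$$\begin{aligned}
d^2(Uv_n,p)&\le d^2(v_n,p)\le d^2(v_{n+1},p)+2\varepsilon,\\
d^2(y_n,p)&\ge d^2(Ty_n,p)\ge d^2(v_{n+1},p)-2\varepsilon.
\end{aligned}$$

Now (Q5) and (CN$^+$) give

$$\beta^{-2}d^2(Uv_n,v_{n+1})\le\beta_nd^2(Uv_n,p)+(1-\beta_n)d^2(v_{n+1},p)-d^2(y_n,p)\le4\varepsilon.$$

Thus $d(Uv_n,v_{n+1})\le\frac1{2l}$. Since $y_n$ lies on the geodesic between these two points, both $Uv_n$ and $y_n$ are within $\frac1{2l}+\varepsilon\le\frac1l$ of $v_n$. Finally,

$$d(Tv_n,v_n)\le d(v_n,y_n)+d(Ty_n,v_{n+1})+d(v_{n+1},v_n)\le\frac1{2l}+3\varepsilon\le\frac1l.\qquad\square$$

## Proof of Lemma 3

Put $s_i:=d^2(v_i,w)$ and let $N\le i<n$. Since $d(u,v_{i+1})=(1-\alpha_i)d(u,Ty_i)$, we have $(1-\alpha_i)d^2(u,Ty_i)\ge d^2(u,v_{i+1})$. So (CN$^+$) and the hypothesis give

$$\begin{aligned}
s_{i+1}&\le\alpha_i\big(d^2(u,w)-d^2(u,v_{i+1})\big)+(1-\alpha_i)d^2(Ty_i,w)\\
&\le\alpha_iA+(1-\alpha_i)d^2(Ty_i,w).
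\end{aligned}$$

By (4), (CN$^+$) and (4) again,

$$d^2(Ty_i,w)\le d^2(y_i,w)+2\delta(w)\le\beta_is_i+(1-\beta_i)s_{i+1}+4\delta(w).$$

Apply Lemma 1 with $e_i=4\delta(w)$. $\square$

## Proof of Lemma 4

Put $s_i:=d(x_i,v_i)$. For $N\le i<n$, two uses of (2) and the nonexpansiveness of $T$ and $U$ give

$$s_{i+1}\le\alpha_iA+(1-\alpha_i)\big(\beta_is_i+(1-\beta_i)s_{i+1}\big).$$

Apply Lemma 1 with $e_i=0$. $\square$

## Proof of Proposition 2

Suppose that $d(x_i,c)\le R$ for all $i\in[t_a;t_{a+3KL}]$. Let $(v_n)$ be the orbit with anchor $u:=\phi(c)$. For $0\le h\le K$, put

$$I_h:=[t_{a+3hL};t_{a+3(h+1)L}],\qquad\ell_h:=\min_{i\in I_h}d^2(u,v_i)\in[0,1].$$

The blocks $I_0,\dots,I_{K-1}$ lie in the given window. There is $h<K$ with $\ell_{h+1}\le\ell_h+1/K$, since otherwise $\ell_K>1$. (This is the pigeonhole argument behind the finite convergence principle [18].) Choose $m\in I_{h+1}$ attaining $\ell_{h+1}$, and put $w:=v_m$. Then

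$$d^2(u,w)\le d^2(u,v_i)+\frac1K\qquad\text{for all }i\in I_h.$$

Write $a':=a+3hL$ and $N:=t_{a'}$. We show that $[t_{a'+L};t_{a'+2L}]$, the middle third of $I_h$, is the required window.

Let $n$ belong to it. Then $[N;n]\subseteq I_h$, and (5) gives

$$n\ge t_{a'+1}\ge\tau(N,K),\qquad m\ge t_{a'+2L+1}\ge\rho\big(4\beta K(t_{a'+2L}+1)\big).$$

By Proposition 1, $4\beta n\,\delta(w)\le1/K$. Lemma 3 with $A=1/K$ and $j=K$ therefore gives $d^2(v_n,w)\le3/K$.

Moreover, $d(\phi(x_i),u)\le qR$ for $i\in I_h$, so Lemma 4 gives $d(x_n,v_n)\le qR+1/K$. Hence

$$d(x_n,w)\le qR+\frac1K+\sqrt{\frac3K}\le qR+\frac3{\sqrt K}.\qquad\square$$

## Proof of Theorem 1

The window $[t_0;t_{(3K)^M}]$ has radius $1$. Applying Proposition 2 $M$ times, we find inside it a window $[t_a;t_{a+1}]$ of radius

$$q^M+\frac3{\sqrt K}\sum_{i<M}q^i\ \le\ \exp\Big(-\frac M{r+1}\Big)+\frac{3(r+1)}{\sqrt K}\ \le\ \frac2E.$$

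Take $N:=t_a$. Then $N\le t_{(3K)^M}=\mu(k,f)$ and $f(N)\le t_{a+1}$. For $i,j\in[N;f(N)]$, the distance between $x_i$ and $x_j$ in the original metric is at most $2b\cdot4/E=\frac1{k+1}$. This proves $(\star)$.

If $(x_n)$ were not Cauchy, there would be a $k$ such that every $N$ admits $i,j\ge N$ with $d(x_i,x_j)>\frac1{k+1}$. Setting $f(N):=\max\{i,j\}$ would contradict $(\star)$. $\square$

## Proof of Theorem 2

The hypotheses provide $r,\beta,\sigma_1,\dots,\sigma_4$ as in Section 3. By Theorem 1, $(x_n)$ converges to some $z\in C$. Here $B=C\cap\overline B_b(p)$, and we may enlarge $b$ so that $B$ contains any given point of $C$. The inequalities derived below are unaffected by rescaling the metric.

Let $(v_n)$ be the orbit with anchor $u:=\phi(z)$. Since $\phi(x_n)\to u$, Lemma 4 gives $v_n\to z$. Proposition 1 then gives $z\in\mathrm F$.

Let $y\in\mathrm F$, with $b$ chosen so that $y\in B$, and put $\Delta:=d^2(u,y)-d^2(u,z)$. For any $A>\max\{0,\Delta\}$, the hypothesis of Lemma 3 holds with $w=y$ once $N$ is large. As $\delta(y)=0$, letting $n\to\infty$ and then $j\to\infty$ gives $d^2(z,y)\le A$. Thus $d^2(z,y)\le\max\{0,\Delta\}$.

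For $y\ne z$ this forces $d^2(z,y)\le\Delta$, and for $y=z$ both sides vanish. Hence

$$d^2(\phi(z),z)+d^2(z,y)\le d^2(\phi(z),y)\qquad\text{for all }y\in\mathrm F.$$

By (3), this is (VI). It also shows that $z$ is the unique point of $\mathrm F$ nearest to $\phi(z)$.

For uniqueness, apply what we have proved to constant contractions. For each $u\in C$, the nearest point $P_{\mathrm F}(u)$ exists, is unique, and is the limit of the orbit with anchor $u$. Lemma 4, applied with $\phi\equiv u'$ and $A=d(u,u')$, gives

$$d(P_{\mathrm F}(u),P_{\mathrm F}(u'))\le d(u,u').$$

So $P_{\mathrm F}\circ\phi$ is a strict contraction, and $z$ is its only fixed point. By (3), every solution of (VI) in $\mathrm F$ is a fixed point of $P_{\mathrm F}\circ\phi$, and therefore equals $z$. $\square$
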